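# Which Games Keep a Unique Equilibrium under Every Clustering? An ℓᵖ Characterization with Applications to Energy Internet

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-cluster game, agents who compete in different places are grouped into clusters, and each cluster takes one common decision. Grouping can destroy uniqueness of the equilibrium, so we ask which classes of local games keep a unique equilibrium however their agents are grouped. For scalar decisions, these are exactly the classes whose Jacobians are all accretive in one ℓᵖ norm, 1 ≤ p ≤ ∞. Monotonicity and the two kinds of diagonal dominance are the cases p = 2, 1, ∞. Every other exponent is also needed, and there is no further case. The same condition gives linear convergence of a distributed algorithm under partial-decision information. For each finite class of quadratic local games, we show that computing an equilibrium is polynomial, CLS-complete or PPAD-complete, according to an explicit rule. In an Energy Internet model with price slopes in [1, 3], the equilibrium is unique and efficiently computable when each utility is served by at most 13 subnets. With 14, uniqueness fails and the problem is PPAD-complete.

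## I. INTRODUCTION

Many engineering networks combine competition between groups with cooperation inside each group. Multi-cluster games describe this situation, often with the requirement that the members of a cluster agree on their decision [1]–[3]. In the Energy Internet (EI) model of Chen and Yi [1], prosumers compete at utilities and are grouped into energy subnets. A subnet may have members at several utilities, so its common decision ties together markets that would otherwise be independent.

Equilibrium seeking in such networks is usually studied under strong monotonicity of the pseudo-gradient [1], [2], [4]. For a given game, uniqueness also follows from Rosen's weighted monotonicity [5], from diagonal dominance, or from P-matrix conditions [6], [7]. Conditions of the last kind have been applied to games with groups [8].

The designer of a market, however, may not know how its participants will be grouped with those of other markets, and the grouping matters. A two-agent game with Jacobian $\left[\begin{smallmatrix}1&4\\0&1\end{smallmatrix}\right]$ has a unique equilibrium for all convex private costs on compact intervals. Take two copies, and put the first agent of each in a cluster with the second agent of the other. The Jacobian becomes $\left[\begin{smallmatrix}2&4\\4&2\end{smallmatrix}\right]$, and uniqueness is lost. This raises the question of the present paper: *which local games are safe under every clustering?*

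The closest sufficient conditions come from non-Euclidean monotone operator theory [9], which contains the idea behind the easy half of our answer. Necessity results of a similar spirit are known for potential structure in cost sharing [10] and for scaled small-gain conditions in robust control [11], where the norm is prescribed. Our question mentions no norm, and the ℓᵖ norms arise from a scaling symmetry, as they do in Krivine's theorem [12]. To our knowledge, the question has not been considered before.

On the computational side, multi-market Cournot games with firm-specific affine prices and quadratic costs are solvable in polynomial time when firms choose their quantities market by market [13]. PPAD-hardness is known for splittable routing with player-specific affine costs [14], and complexity thresholds for network Cournot competition appear in [15].

Our contributions are as follows.

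1. A class of local games, possibly nonlinear, keeps a unique equilibrium under every clustering if and only if its Jacobians are accretive in a common ℓᵖ norm (Theorem 1). This determines all maximal classes with the property.
2. In every such class, a fixed-step algorithm converges linearly under partial-decision information, without monotonicity (Theorem 2).
3. We classify the complexity of every finite class of quadratic local games (Theorem 3).
4. We find the exact threshold for uniqueness and tractability in the scalar EI model (Theorem 4).

Section II formulates the game and Section III gives the algorithm. Section IV states the general results, Section V treats the EI, and Section VI concludes. Proofs are in the Appendix.

**Notations.** $\|\cdot\|_p$ denotes the ℓᵖ norm and its induced matrix norm. A P-matrix has only positive principal minors. A real square matrix $J$ is *$p$-accretive* if $\|(I+tJ)v\|_p\ge\|v\|_p$ for all $v$ and all $t\ge0$. Equivalently, $\|e^{-tJ}\|_p\le1$ for all $t\ge0$; see [9], [16]. For $1<p<\infty$, this means that

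$$\phi_{J,v}(p):=\sum_{r:\,v_r\neq0}|v_r|^{p}\,\frac{(Jv)_r}{v_r}\ \ge\ 0\qquad\text{for all }v. \tag{1}$$

For $p=1$ it means $J_{ss}\ge\sum_{r\ne s}|J_{rs}|$ for every column $s$. For $p=\infty$ it means the same condition for rows.

For a real matrix $T\neq0$, $\log\|T\|_p$ is continuous and convex in $1/p\in[0,1]$ [17]. Hence the set $\mathcal I(J)$ of exponents for which $J$ is accretive is a closed, possibly empty, subinterval of $[1,\infty]$.

## II. GAME FORMULATION

### A. Multi-cluster Games Built from Local Games

A *local game* has agents $1,\dots,q$ with scalar decisions and costs $g_1,\dots,g_q\in C^2(\mathbb R^q)$. Its pseudo-gradient is $G=\mathrm{col}(\partial g_r/\partial x_r)$. A *library* $\mathcal L$ is a nonempty set of local games, of any sizes. Let $\mathcal J$ be the set of all their Jacobians $DG(x)$, at all points $x$.

**Assumption 1.** In every local game, $g_r$ is convex in $x_r$ and $G$ is Lipschitz continuous.

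A *multi-cluster game over $\mathcal L$* uses finitely many copies of local games, indexed by $a$. Agent $r$ of copy $a$ pays $g^a_r(x^a+\bar x^a)$ plus a private cost that depends only on its own decision. Here $\bar x^a$ is a fixed baseline, which for quadratic games only changes linear terms.

The agents are partitioned into clusters $\mathcal C_1,\dots,\mathcal C_m$. As in [1], a cluster minimizes the sum of its members' costs, and its members must agree on their decision. Thus cluster $j$ chooses one number $y_j$. Let $h_j$ be the sum of its members' private costs.

**Assumption 2.** No cluster contains two agents of the same copy. Each $h_j$ is lower semicontinuous and strongly convex, and its domain is a nonempty compact interval.

To allow several agents of one copy in a cluster, add to $\mathcal L$ the local game obtained by merging them, provided it satisfies Assumption 1. Section V does this.

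Write $x^a=E_ay$, where $E_a$ selects distinct coordinates of $y$, and put

$$F(y)=\sum_aE_a^{T}G^a(E_ay+\bar x^a).$$

The Nash equilibria are the solutions of $0\in F(y)+\partial h(y)$, where $h(y)=\sum_jh_j(y_j)$. Equivalently, for any $\gamma>0$,

$$y=\mathrm{Prox}_{\gamma h}(y-\gamma F(y)). \tag{2}$$

One exists by Brouwer's theorem. Throughout, $\alpha>0$ denotes a common modulus of strong convexity of the $h_j$. Each $\mathrm{Prox}_{\gamma h_j}$ is then nondecreasing and $(1+\gamma\alpha)^{-1}$-Lipschitz.

**Definition 1.** A library is *cluster-proof* if every multi-cluster game over it that satisfies Assumption 2 has exactly one equilibrium.

A matrix $H=\sum_aE_a^TJ^aE_a$ with $J^a\in\mathcal J$ is called *assembled*. Every Jacobian of $F$ is assembled. Conversely, every assembled matrix equals $DF(0)$ for suitable baselines.

### B. Partial-decision Information

We use the two-layer network of [1]. Each cluster has an inner graph and a leader, and a further graph joins the leaders. Let $w_{ii'}$ be the edge weights of the union of these graphs, and $L$ its Laplacian.

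**Assumption 3.** The inner graphs and the leader graph are undirected and connected.

Agent $i$ stores an estimate $\hat y_i\in\mathbb R^m$ of $y$. Each cluster has a virtual center, which here holds $h_j$, collects the members' partial derivatives and announces $y_j$ to them. Thus $\hat y_{ij}=y_j$ for $i\in\mathcal C_j$.

## III. DISTRIBUTED ALGORITHM

If $i$ is agent $r$ of copy $a$, write $G_i(y)=G^a_r(E_ay+\bar x^a)$.

**Algorithm 1.** Fix $0<\tau\le1/\|L\|_2$ and $\gamma>0$. At iteration $k$, the center of each cluster $j$ computes

$$y_j[k+1]=\mathrm{Prox}_{\gamma h_j}\Big(y_j[k]-\gamma\sum_{i\in\mathcal C_j}G_i(\hat y_i[k])\Big).$$

For each cluster $l$, every agent $i\notin\mathcal C_l$ computes

$$\hat y_{il}[k+1]=\hat y_{il}[k]-\tau\sum_{i'}w_{ii'}\big(\hat y_{il}[k]-\hat y_{i'l}[k]\big).$$

This is proximal gradient play with standard leader-following estimates. We will show that it converges under the weakest assumption on the library that guarantees uniqueness.

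## IV. UNIQUENESS, CONVERGENCE AND COMPLEXITY ANALYSIS

Assumptions 1 and 2 are in force throughout.

### A. Characterization of Cluster-proof Libraries

**Lemma 1.** If all matrices in $\mathcal J$ are $p$-accretive, then so is every average $H$ of assembled matrices. Moreover, $\|I-\gamma H\|_p\le1+\gamma^2\|H\|_p^2$ for $\gamma\ge0$.

The converse rests on a positivity statement for polynomials, of the type studied in [18].

**Lemma 2.** Let $P_1,\dots,P_A$ be real polynomials of degree at most $D$. Suppose that at each $t\ge0$ one of them is negative, and that one of them has a negative coefficient of $t^D$. Then there are an integer $D'$ and polynomials $Q_a$, of degree at most $D'$ and with nonnegative integer coefficients, such that all $D+D'+1$ coefficients of $\sum_aQ_aP_a$ are negative.

**Lemma 3.** If $\bigcap_{J\in\mathcal J}\mathcal I(J)=\emptyset$, then there are an assembled matrix $H$ and a vector $y$ with $y_j(Hy)_j<0$ for every $j$.

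In Lemma 3, a different matrix may fail at each exponent, and each failure concerns only a weighted sum. The proof places the clusters' decisions on a geometric ladder. It then distributes rescaled copies of the failures along the ladder so that the inequality holds in every cluster.

**Theorem 1.** A library is cluster-proof if and only if there is one $p\in[1,\infty]$ for which every matrix in $\mathcal J$ is $p$-accretive. If there is none, then multiple equilibria already occur with quadratic private costs.

Let $\mathcal L_p$ be the library of all local games that satisfy Assumption 1 and have only $p$-accretive Jacobians.

**Corollary 1.**

1. The maximal cluster-proof libraries are exactly the $\mathcal L_p$, $1\le p\le\infty$. They are pairwise distinct.
2. A library is cluster-proof if and only if every sublibrary with at most two members is.
3. In every game over a cluster-proof library of quadratic games, $F+\partial h$ becomes strongly monotone after each cluster's cost is multiplied by a suitable positive constant.
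4. Suppose arbitrary feasible shared affine constraints are also allowed. Then the variational generalized Nash equilibrium (v-GNE) is always unique if and only if $\mathcal L\subset\mathcal L_2$.

Item 4 is elementary. It shows that the shared constraints of [1] single out $p=2$ from the whole scale.

*Remark (vector decisions).* Suppose decisions lie in $\mathbb R^d$, and each agent may enter its local game after a rigid motion of its decision. Let $\mathcal L'$ consist of the scalar games obtained by confining each agent to a line. Two equilibria remain equilibria when each cluster is confined to a line through its two decisions. Conversely, a game over $\mathcal L'$ is a vector game whose feasible sets are segments of one axis. So Theorem 1, applied to $\mathcal L'$, also decides this case.

### B. Convergence Analysis

**Theorem 2.** Let $\mathcal L$ be cluster-proof and let Assumption 3 hold. For every game over $\mathcal L$ and every admissible $\tau$, there is $\gamma_0>0$ with the following property. If $0<\gamma<\gamma_0$, then from any initial state, $y[k]$ and all $\hat y_i[k]$ converge linearly to the equilibrium.

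Theorem 2 goes beyond weighted monotonicity. For example, $G_r(x)=x_r-\log\sum_se^{x_s}$ has Jacobian $J=I-\mathbf 1\pi(x)^T$, where $\pi(x)$ is the softmax vector, and $J$ is $\infty$-accretive. Since $J\mathbf 1=0$, any weights making $G$ monotone would be proportional to $\pi(x)$ at every $x$. This is impossible for $q\ge2$.

### C. Complexity Analysis

Fix a finite library of quadratic games with rational coefficients. An instance of $\mathrm{EQ}(\mathcal L)$ lists the copies, the clusters, and rational private costs

$$h_j(t)=\tfrac12\theta_jt^2+b_jt,\qquad t\in[l_j,u_j].$$

It also contains an integer $\nu$, written in unary, with $\theta_j\ge1/\nu$ for all $j$. Linear terms of the local games are absorbed in the $b_j$. The task is to find an exact equilibrium.

**Theorem 3.**

1. If $\mathcal L$ is cluster-proof, or if no matrix in $\mathcal J$ has a positive off-diagonal entry, then $\mathrm{EQ}(\mathcal L)$ is solvable in polynomial time.
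2. Otherwise, if all matrices in $\mathcal J$ are symmetric, it is CLS-complete.
3. In all remaining cases it is PPAD-complete.

Both hardness statements hold with $\nu$ fixed in terms of $\mathcal L$.

## V. APPLICATION IN ENERGY INTERNET

Consider the model of [1, Sec. V] with scalar decisions. Prosumer $i$ delivers an amount $x_i$, between zero and its capacity, to one utility. If $X$ is the total delivered there, it pays

$$Q_ix_i^2+b_ix_i+d_iXx_i,\qquad Q_i>0,\quad d_i\in[1,\rho].$$

Here $d_i$ is its price slope, and $b_i\in\mathbb R$ is its linear production cost minus its price intercept. All prosumers of a subnet deliver the same amount. Each utility is served by at most $\Delta$ subnets, and the numbers of utilities and prosumers are unrestricted.

Suppose first that every subnet has one prosumer and there is no shared constraint. Dividing each cost by $d_i$ gives a game with a strictly convex potential, so the equilibrium is unique for all $\rho$ and $\Delta$. Larger subnets create a threshold.

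**Theorem 4.** Let $\Delta\ge2$ and $\rho\ge1$. Suppose that

$$\lfloor\Delta^2/4\rfloor\,(\rho-1)^2\le4(\Delta+1)\rho. \tag{3}$$

Then every such network has a unique equilibrium, and a unique v-GNE under any feasible shared affine constraints. For rational data, both are computable in polynomial time.

If (3) fails, then some network without shared constraints has several equilibria. For rational $\rho$, finding an equilibrium is then PPAD-complete.

The simulation in [1] draws its slopes between 1 and 3. For $\rho=3$, condition (3) reads $168\le168$ at $\Delta=13$, and it fails at $\Delta=14$ because $196>180$. For large $\Delta$, the critical slope ratio is $1+4/\sqrt\Delta+O(1/\Delta)$.

## VI. CONCLUSION

Uniqueness under every clustering is equivalent to accretivity in a common ℓᵖ norm. The same condition gives distributed convergence. Together with symmetry and the signs of the interactions, it determines the complexity of quadratic libraries. We have not treated clusters of a prescribed maximum size, or vector decisions whose coordinates cannot be rotated.

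## APPENDIX: PROOFS

**Proof of Lemma 1.** Up to a permutation, $E_a^TJ^aE_a=J^a\oplus0$, which is $p$-accretive. The conditions in the Notations are preserved by sums and averages. Finally,

$$I-\gamma H=(I+\gamma H)^{-1}(I-\gamma^2H^2),\qquad \|(I+\gamma H)^{-1}\|_p\le1. \qquad\blacksquare$$

**Proof of Lemma 2.** Consider the forms $\tilde P_a(t_0,t_1)=t_0^DP_a(t_1/t_0)$ on the segment $\Sigma=\{t_0,t_1\ge0,\ t_0+t_1=1\}$. At each point of $\Sigma$, one of them is negative. With $\psi_a=\max(-\tilde P_a,0)$, we therefore have $\sum_a\psi_a\tilde P_a<0$ on $\Sigma$.

Replace the continuous functions $\psi_a$ by their Bernstein polynomials of a large common degree. These are forms with nonnegative coefficients, and the inequality persists by uniform convergence.

Pólya's theorem [19, Thm. 56] states that a form positive on $\Sigma$ has all its coefficients positive after multiplication by a sufficiently high power of $t_0+t_1$. Apply it to the negative of our sum, absorb the power into the multipliers, and set $t_0=1$. Finally, approximate the multipliers' coefficients by nonnegative rationals and clear denominators. ∎

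**Proof of Lemma 3.** A *test* is a pair $(J,v)$ in which $J\in\mathcal J$ and $v$ has no zero entry. We consider $\phi_{J,v}(p)$ from (1) for all real $p$.

*Step 1: finitely many tests cover all real exponents.* Some $J\in\mathcal J$ is not 1-accretive, so it has a column $s$ with $\sum_{r\ne s}|J_{rs}|>J_{ss}\ge0$. Put $v_s=1$. For $r\ne s$, put $v_r=\pm\epsilon$, choosing the sign so that $v_rJ_{rs}\le0$. Then $\phi_{J,v}(p)=A_0+\epsilon^{p-1}B_0$, where

$$A_0=J_{ss}+O(\epsilon),\qquad B_0=-\sum_{r\ne s}|J_{rs}|+O(\epsilon).$$

For small $\epsilon\in(0,1)$,

$$B_0<0,\qquad A_0+B_0<0. \tag{4}$$

So this first test is negative for all $p\le1$.

Likewise, some $J\in\mathcal J$ has a row $r$ with $\sum_{s\ne r}|J_{rs}|>J_{rr}$. Put $v_r=1$. For $s\ne r$, put $v_s=\pm\delta$ with $J_{rs}v_s\le0$. Then $\phi_{J,v}(p)=A_1+\delta^{p-1}B_1$, and $A_1=(Jv)_r<0$ if $\delta<1$ is close to 1. Choose $p_0>1$ with

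$$A_1+\delta^{p_0-1}|B_1|<0. \tag{5}$$

This second test is negative for all $p\ge p_0$.

For each $p\in(1,p_0)$, some $J$ and $v$ violate (1). Zero entries of $v$ can be removed by a small perturbation, because the sum in (1) is continuous in $v$ when $p>1$. By compactness, finitely many tests $(J^a,v^a)$, including the first two, satisfy $\min_a\phi_{J^a,v^a}<0$ on $[1,p_0]$.

*Step 2: passage to polynomials.* Round every $|v^a_r|$ to the nearest integer power of a number $\beta>1$, keeping the signs. The first two tests keep their form. If $\beta$ is close enough to 1, then $\epsilon,\delta<1$, the inequalities (4) and (5), and negativity of the minimum on $[1,p_0]$ all persist. Hence the minimum is negative for every real $p$.

Multiplying $v^a$ by a power of $\beta$ does not change the ratios $(J^av^a)_r/v^a_r$ or the sign of $\phi$. We may therefore assume that $|v_r^a|=\beta^{z^a_r}$ with $z_r^a\in\{0,\dots,D\}$. We may also assume that the smallest exponent of the first test is 0 and the largest exponent of the second is $D$. Define

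$$P_a(t)=\sum_r\frac{(J^av^a)_r}{v^a_r}\,t^{z^a_r},\qquad\text{so that}\qquad P_a(\beta^p)=\phi_{J^a,v^a}(p).$$

At each $t>0$, some $P_a$ is negative. The first polynomial has constant term $B_0/\epsilon<0$. The second has coefficient $A_1<0$ at $t^D$. Lemma 2 now gives multipliers $Q_a(t)=\sum_{i=0}^{D'}c_{a,i}t^i$.

*Step 3: the clustering.* Let $K$ be the largest size of the matrices $J^a$. Index the clusters by

$$(\sigma,z,\kappa)\in\{\pm1\}\times\{0,\dots,D+D'\}\times\mathbb Z_K,$$

and put $y_{(\sigma,z,\kappa)}=\sigma\beta^z$. For each $a,i,\sigma,\kappa$, take $c_{a,i}$ copies of $J^a$. Assign agent $r$ of each such copy to the cluster

$$(\sigma\,\mathrm{sgn}\,v^a_r,\ z^a_r+i,\ \kappa+r).$$

The last index keeps the agents of one copy in distinct clusters. Let $H$ be the resulting assembled matrix.

The restriction of $y$ to such a copy is $\sigma\beta^iv^a$. Its agent $r$ therefore contributes $(J^av^a)_r/v^a_r$ to the ratio $(Hy)_j/y_j$ of its cluster $j$. For given $(a,r)$, a cluster with middle index $z$ contains exactly $c_{a,z-z_r^a}$ such agents, where out-of-range coefficients are zero. Thus

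$$\frac{(Hy)_j}{y_j}=\sum_{a,r}c_{a,z-z_r^a}\,\frac{(J^av^a)_r}{v^a_r}.$$

This is the coefficient of $t^z$ in $\sum_aQ_aP_a$, so it is negative. In particular, no cluster is empty. ∎

**Proof of Theorem 1.** Suppose all matrices in $\mathcal J$ are $p$-accretive, and let $\ell=\sup_y\|DF(y)\|_p$. We have $F(y)-F(y')=H(y-y')$, where $H$ is an average of assembled matrices and $\|H\|_p\le\ell$. By Lemma 1, the map in (2) has ℓᵖ Lipschitz constant at most

$$\frac{1+\gamma^2\ell^2}{1+\gamma\alpha}. \tag{6}$$

This is less than 1 for small $\gamma$, so the equilibrium is unique.

If no such $p$ exists, take $H$ and $y$ from Lemma 3, and choose baselines with $DF(0)=H$. For small $\epsilon>0$,

$$\theta_j:=-\frac{F_j(\epsilon y)-F_j(0)}{\epsilon y_j}>0\qquad\text{for all }j.$$

Let $h_j(t)=\frac12\theta_jt^2-F_j(0)t$ on a compact interval containing $0$ and $\epsilon y_j$ in its interior. Then $F+\nabla h$ vanishes at both $0$ and $\epsilon y$, so both are equilibria. ∎

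*A reduction used below.* In a game over a cluster-proof library, there is $p$ with

$$1<p<\infty\quad\text{and}\quad DF(y)+\tfrac\alpha2I\ \text{ is $p$-accretive for all }y. \tag{7}$$

Only the endpoint exponents need an argument. Let $\ell$ bound $\|DF\|_1$ and $\|DF\|_\infty$. If $H=DF(y)$ is 1-accretive, convexity in $1/p$ gives $\|e^{-tH}\|_p\le e^{t\ell(1-1/p)}$. It suffices to take $p$ close to 1. The exponent $\infty$ is handled symmetrically.

**Proof of Corollary 1.**

1) For $\vartheta\in[0,1]$, let $J_\vartheta=\left[\begin{smallmatrix}1-\vartheta&-1\\0&\vartheta\end{smallmatrix}\right]$. Like any matrix with nonnegative diagonal, it is the Jacobian of a quadratic local game.

Let $1<p<\infty$. If $\vartheta=1/p$, then (1) follows from Young's inequality. Conversely, for $v=(1,t)$ with $t>0$, the sum in (1) is $1-\vartheta-t+\vartheta t^p$. It vanishes at $t=1$, so its nonnegativity forces the derivative $\vartheta p-1$ to vanish. Also, column dominance holds exactly when $\vartheta=1$, and row dominance exactly when $\vartheta=0$.

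Hence $\mathcal I(J_\vartheta)=\{1/\vartheta\}$, and no $\mathcal L_p$ is contained in another. The claim follows from Theorem 1.

2) The exponents valid for all Jacobians of one local game form a closed subinterval of $[1,\infty]$. Nonempty compact intervals that intersect pairwise have a common point.

3) Let $M=DF+\alpha I$, a constant matrix, and take $p$ from (7). By [20], a positive diagonal $W$ with $WM+M^TW\succ0$ exists if and only if $MX$ has a positive diagonal entry for every nonzero $X\succeq0$.

To check this, let $v$ be a centered Gaussian vector with covariance $X$. If $X_{jj}>0$, then $\mathbb E[(Mv)_j\mid v_j]=(MX)_{jj}v_j/X_{jj}$. Therefore

$$0<\tfrac\alpha2\,\mathbb E\|v\|_p^p\le\mathbb E\,\phi_{M,v}(p)=\sum_{j:\,X_{jj}>0}\frac{(MX)_{jj}}{X_{jj}}\,\mathbb E|v_j|^p,$$

and some $(MX)_{jj}$ is positive. Since $\partial h-\alpha I$ is monotone coordinatewise, $W(F+\partial h)$ is strongly monotone. This passage from ℓᵖ to a weighted ℓ² is a change-of-density argument; compare [21].

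4) If $\mathcal L\subset\mathcal L_2$, then $F+\partial h$ is strongly monotone, which gives uniqueness. Otherwise, one copy with singleton clusters and a suitable baseline has a vector $v$ with $v^T(F(v)-F(0))<0$.

Choose $\theta>0$ so that $A:=F(0)-F(v)-\theta v$ is orthogonal to $v$. Take $h_j(t)=\frac12\theta t^2-F_j(0)t$ on a large interval, and impose the shared constraint $A^Ty\le0$. Then $0$ and $v$ are v-GNEs, with multipliers 0 and 1. ∎

**Proof of Theorem 2.** Take $p$ from (7), and let $y^*$ be the equilibrium. Put $d_k=\|y[k]-y^*\|_p$. Let $e_{il}=\hat y_{il}-y_l$ for $i\notin\mathcal C_l$, and let $\epsilon_k$ be the Euclidean norm of all these errors at iteration $k$.

Let $L_{(l)}$ be $L$ with the rows and columns of $\mathcal C_l$ deleted. It is positive definite by Assumption 3, and

$$e_{\cdot l}[k+1]=(I-\tau L_{(l)})\,e_{\cdot l}[k]-(y_l[k+1]-y_l[k])\mathbf 1.$$

Let $\hat F[k]$ be the vector of sums used by the centers. There are constants $\lambda\in(0,1)$ and $C>0$, independent of $\gamma$, with

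$$\epsilon_{k+1}\le\lambda\epsilon_k+C\|y[k+1]-y[k]\|_p,\qquad\|\hat F[k]-F(y[k])\|_p\le C\epsilon_k.$$

Below, $O(\cdot)$ and $o(\cdot)$ refer to $\gamma\to0$ and are uniform in the state. Define

$$u=y[k]-y^*-\gamma(\hat F[k]-F(y^*)),\qquad\tilde u=(1+\gamma\alpha)(y[k+1]-y^*).$$

By (7), every average $H$ of Jacobians of $F$ satisfies $\|I-\gamma H\|_p\le\|e^{-\gamma H}\|_p+O(\gamma^2)\le1+\gamma\alpha/2+O(\gamma^2)$. Hence

$$\|u\|_p\le(1+\gamma\alpha/2+O(\gamma^2))\,d_k+\gamma C\epsilon_k.$$

By (2) and the properties of the scalar proximal maps, each $\tilde u_j$ lies between $0$ and $u_j$. Thus $\|\tilde u\|_p^p+\|u-\tilde u\|_p^p\le\|u\|_p^p$. Put $\Gamma=2C/(1-\lambda)$ and $p^*=p/(p-1)>1$. Hölder's inequality gives

$$\|\tilde u\|_p+\gamma\Gamma C\|u-\tilde u\|_p\le\big(1+(\gamma\Gamma C)^{p^*}\big)^{1/p^*}\|u\|_p=(1+o(\gamma))\|u\|_p.$$

Also,

$$y[k+1]-y[k]=\tilde u-u-\gamma\alpha(y[k+1]-y^*)-\gamma(\hat F[k]-F(y^*)),$$

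and this vector has norm at most $\|u-\tilde u\|_p+O(\gamma)(d_k+\epsilon_k)$.

Set $V_k=(1+\gamma\alpha)d_k+\gamma\Gamma\epsilon_k$. Combining these estimates yields

$$V_{k+1}\le(1+\gamma\alpha/2+o(\gamma))\,d_k+\gamma\,(C+\Gamma\lambda+o(1))\,\epsilon_k.$$

Since $C+\Gamma\lambda<\Gamma$, for each sufficiently small $\gamma$ there is $\chi<1$ with $V_{k+1}\le\chi V_k$ for all $k$. ∎

**Proof of Theorem 3.** Let $H$ be the assembled matrix and $M=H+\mathrm{diag}(\theta_j)$. The equilibria are the solutions of the variational inequality for $My+b$ on the box $\prod_j[l_j,u_j]$.

*Polynomial cases.* Suppose $\mathcal L$ is cluster-proof. Take $\alpha=1/\nu$, $\ell=1+\max(\|H\|_1,\|H\|_\infty)$ and $\gamma=\alpha/(2\ell^2)$. Both $\nu$ and $\ell$ are polynomially bounded, so (6) is at most $1-1/\mathrm{poly}$. Iterating (2) with rounding gives exponential accuracy in polynomial time. The equilibrium is the only point of the rational polytope defined by its complementarity pattern, so it has polynomial bit length. Continued fractions recover it exactly.

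Suppose instead that the off-diagonal entries are nonpositive. This case is classical [22], and we recall an argument. Start with $U=\emptyset$. Maximize $\sum_jy_j$ over the box, subject to $y_j=l_j$ for $j\notin U$ and $(My+b)_j\le0$ for $j\in U$.

At the optimum, each $j\in U$ has $y_j=u_j$ or $(My+b)_j=0$, since otherwise $y_j$ could be raised. If $(My+b)_j\ge0$ for all $j\notin U$, then $y$ is an equilibrium. Otherwise add a violating index to $U$. The current $y$ remains feasible, so at most $m+1$ linear programs are needed.

*Membership and source problems.* Exact fixed points of piecewise linear circuits lie in PPAD [23], and (2) is such a problem. For symmetric $M$, the equilibria are the KKT points of a quadratic program on a box. Finding one is CLS-complete, even on $[0,1]^n$ [24].

For a general matrix $B$, the variational inequality for $By+b$ on $[0,1]^n$ includes Nash equilibrium in two-action polymatrix games, which is PPAD-hard [25]. It thus suffices to simulate any symmetric $B$ in case 2, and any $B$ in case 3.

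*Two operations.* We *pin* a cluster at zero by giving it the interval $[0,1]$ and a linear coefficient that makes its marginal cost positive on the whole box. These coefficients are chosen last, and pinned clusters are omitted from $M$.

We *eliminate* a set $X$ of clusters when $b_X=0$ and $M_{XX}$ is a P-matrix. Let $T$ be the remaining clusters. Give $X$ intervals large enough to contain $-M_{XX}^{-1}M_{XT}y_T$ for every feasible $y_T$. A box variational inequality with a P-matrix has a unique solution [6, Sec. 3.5]. So $y_X$ equals this vector at every equilibrium, and $y_T$ solves the problem whose matrix is the Schur complement. In repeated eliminations, the intervals are chosen in reverse order.

*Step 1: diagonal entries can be set freely.* By Theorem 1 and Lemma 3, there is an assembled $H_0$ such that $H_0+\Theta$ is singular for some positive diagonal $\Theta$. Expanding $\det(H_0+\Theta)$ in principal minors shows that $H_0$ has a negative principal minor.

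For a suitable small rational $\alpha_0>0$, the matrix $M_0=H_0+\alpha_0I$ has a negative principal minor and no zero one. Let $S$ be a minimal index set with $\det(M_0)_{SS}<0$. Since the diagonal is positive, $|S|\ge2$. Pick $t\in S$ and put $X=S\setminus\{t\}$. Then $(M_0)_{XX}$ is a P-matrix.

Given a cluster $j$, attach a fresh instance of this fixed network by merging $t$ with $j$. Pin the clusters outside $S$ and eliminate $X$. The only effect is to add the negative constant

$$\det(M_0)_{SS}/\det(M_0)_{XX}$$

to the diagonal entry of $j$. By repeating this and then raising $\theta_j$, we can give that entry any rational value while keeping $\theta_j\ge\alpha_0$. The number of attachments is $O(1+\text{required decrease})$.

*Step 2: off-diagonal entries can be set freely.* Call a pair $(\xi,\xi')$ *realizable* if some network joining two clusters $i,j$ adds $\xi$ to $M_{ij}$ and $\xi'$ to $M_{ji}$, once its other clusters are pinned or eliminated. It may also change the two diagonal entries.

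Every pair $(J_{rs},J_{sr})$ with $J\in\mathcal J$ and $r\ne s$ is realizable, by pinning the other agents. Realizable pairs are closed under swapping and addition.

They can also be put in series. Join $i$ to a new cluster by $(\xi,\xi')$, and join that cluster to $j$ by $(\zeta,\zeta')$. Use Step 1 to set its diagonal entry to $1/\lambda$, for any rational $\lambda>0$, and eliminate it. This realizes

$$-\lambda\,(\xi\zeta,\ \xi'\zeta').$$

By hypothesis, some realizable pair has $\xi>0$. If $\xi'\ge0$, add it to its swap. If $\xi'<0$, put it in series with its swap. In both cases we obtain a positive multiple of $(1,1)$, and two of these in series give $(-1,-1)$. Putting one of these two symmetric pairs in series with any realizable pair gives each of its nonzero rational multiples.

Hence all rational symmetric pairs are realizable. In case 3, there is also a realizable pair with $\xi\ne\xi'$, so all of $\mathbb Q^2$ is realizable. For target entries in $[-1,1]$, the number of copies and the changes in the diagonal entries of $i,j$ are bounded in terms of $\mathcal L$.

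*Step 3: the reduction.* Scale $(B,b)$ by a positive number so that $|B_{ij}|\le1$. Create $n$ clusters with intervals $[0,1]$ and linear coefficients $b_j$. Realize $(B_{ij},B_{ji})$ between every two of them, and correct their diagonal entries by Step 1.

This uses $O(n^2)$ copies. The eliminations have bounded depth, so all numbers have polynomial bit length. Every equilibrium restricts to a solution of the given problem. ∎

**Proof of Theorem 4.** Consider a utility served by $q\le\Delta$ subnets. Let subnet $r$ have $N_r$ prosumers there, with mean slope $d_r\in[1,\rho]$. Merging them gives the local game

$$g_r(x)=d_rN_rx_r\sum_sN_sx_s,\qquad J_{rs}=d_rN_rN_s(1+\delta_{rs}).$$

The networks in the theorem are the games over this library with quadratic private costs. Intervals can be translated to start at zero, since this only changes linear terms.

*The exponent 2.* With $\xi_r=\sqrt{d_r}N_rv_r$,

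$$v^TJv=\|\xi\|_2^2+\Big(\sum_r\sqrt{d_r}\,\xi_r\Big)\Big(\sum_r\xi_r/\sqrt{d_r}\Big).$$

For $q\ge2$, the least eigenvalue of this form in $\xi$ is

$$1+\tfrac12\Big(q-\sqrt{\textstyle\sum_rd_r\sum_rd_r^{-1}}\Big).$$

So $J$ is 2-accretive exactly when $\sum_rd_r\sum_rd_r^{-1}\le(q+2)^2$.

The left side is convex in each $d_r$, so it is maximized with all $d_r\in\{1,\rho\}$. Its maximum is $q^2+\lfloor q^2/4\rfloor(\rho-1)^2/\rho$. Smaller utilities give principal submatrices of larger ones. Hence the whole library is 2-accretive exactly when (3) holds.

In that case $F+\partial h$ is strongly monotone, which gives uniqueness. With or without shared affine constraints, the KKT system is a monotone linear complementarity problem. It is solvable in polynomial time by convex quadratic programming.

*No other exponent works.* Take $q=2$, unit slopes and $(N_1,N_2)=(N,1)$. Then

$$J_N=\begin{bmatrix}2N^2&N\\N&2\end{bmatrix},\qquad\phi_{J_N,v}(p)=5N(3/N)^{p-1}-1\quad\text{for }v=(-3/N,\,1).$$

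For each $2<p<\infty$, this is negative when $N$ is large. Row dominance fails for $N\ge3$. Since $J_N$ is symmetric, duality excludes every $p<2$ as well.

Now suppose (3) fails. Then a utility with all $N_r=1$ and slopes in $\{1,\rho\}$ has a Jacobian $J^*$ that is not 2-accretive. Both slopes occur, so $J^*$ is nonsymmetric, and its entries are positive.

The closed sets $\mathcal I(J^*)$ and $\mathcal I(J_N)$, $N\ge1$, have empty intersection. By compactness, so does a finite subfamily containing $\mathcal I(J^*)$. Applied to this finite library, Theorem 1 gives multiple equilibria. For rational $\rho$, Theorem 3 gives PPAD-hardness. Membership in PPAD follows from (2) and [23]. ∎
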